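# On Measurement Number of Phase-only Signal Reconstruction with Sparse Measurement Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Ng proved that the least number of linear phase-only measurements recovering every signal in $\mathbb C^d$ up to a positive scalar lies between $2d$ and $4d-2$. We strengthen their theorem by allowing the measurement matrix to have prescribed zero entries. For $d\ge2$ and an arbitrary zero pattern, we give a counting condition that is necessary and sufficient for a generic matrix with this pattern to recover all signals. If each measurement involves at most $k$ signal entries and $2\le k\le d/2$, we prove that the minimal measurement number is exactly $\lceil d(2d-1)/k\rceil$. If $k>d/2$, then $4d-4$ measurements suffice, with $d(2d-1)$ nonzero matrix entries, and no matrix with fewer nonzero entries recovers all signals. For affine measurements without a sparsity constraint, the minimal number is exactly $3d+2\tau$ when up to $\tau$ phases are corrupted.

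## 1 Introduction

Let $A\in\mathbb C^{m\times d}$ have rows $\gamma_1^T,\dots,\gamma_m^T$. In phase-only reconstruction one observes $\operatorname{sign}(Ax)$, where $\operatorname{sign}(z)=z/|z|$ for $z\neq0$ and $\operatorname{sign}(0)=0$. Positive multiples of $x$ give the same data, so the recoverable signals form the set
$$\mathbb W_A=\{x\in\mathbb C^d:\ \operatorname{sign}(Ay)=\operatorname{sign}(Ax)\text{ implies }y\in\mathbb R_+x\}.$$
We say that $A$ *recovers all signals* if $\mathbb W_A=\mathbb C^d$. The least number of rows of such a matrix is denoted by $m(d)$.

The problem goes back to the work of Hayes, Lim and Oppenheim [9] on Fourier phase. Chen and Ng [5] treated general matrices and proved $2d\le m(d)\le4d-2$. For affine measurements they placed the minimal number between $2d+1$ and $3d$. Bandeira et al. [2] had earlier related phase-only measurements to phase retrieval, and through this relation the results on phase retrieval apply to $m(d)$, see Remark 1. There, the bound $4d-2$ of Balan, Casazza and Edidin [1] was lowered to $4d-4$ by Bodmann and Hammen [4], and for generic matrices by Conca et al. [6]. Li [13] recently showed that a non-empty open set of matrices with $4d-5$ rows fails. Lower bounds of the form $4d-O(\log d)$ are due to Heinosaari, Mazzarella and Wolf [10] and to Wang and Xu [16]. The value $4d-4$ is minimal when $d-1$ is a power of two [6], but not when $d=4$ [11, 15] or $d=6$ [12].

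These bounds place no limit on how many signal entries one measurement may combine. Chen and Ng also gave a matrix with $d^2$ rows, each involving at most two entries. It is natural to ask what happens between these extremes. Let $m(d,k)$ be the least number of rows of a matrix that recovers all signals and has at most $k$ nonzero entries, in arbitrary positions, in each row. For $d\ge2$ we prove the following.

- For every zero pattern, a generic matrix with this pattern recovers all signals if and only if explicit counting inequalities hold (Theorem 2). The generic results of [5, 6, 13] correspond to the pattern without zeros.
- For $2\le k\le d/2$,
$$m(d,k)=\Big\lceil\frac{d(2d-1)}k\Big\rceil,$$
while $m(d,k)\le4d-4$ for $k>d/2$ (Theorem 3). In particular, for even $d\ge4$ the bound $4d-2$ of [5] can be met with half of every row equal to zero, and it is then optimal.
- Without a sparsity constraint, exactly $3d+2\tau$ affine measurements are needed to correct $\tau$ corrupted phases (Theorem 4). The case $\tau=0$ closes the affine gap in [5].

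The closest result we know on zero patterns concerns linear codes. Dau et al. [7] characterized the supports of MDS generator matrices by a Hall-type condition, and constructed supports that are both sparsest and balanced. Theorems 2 and 3 are the counterparts for phase-only measurements. We do not determine $m(d,k)$ in general for $k>d/2$, a range that includes $m(d)=m(d,d)$.

Section 2 gives a criterion for recovery and the lower bound. Section 3 treats general zero patterns, and Section 4 constructs the optimal ones. Affine measurements are studied in Section 5, and Section 6 concludes.

### 1.1 Preliminaries

All dimensions are real dimensions. A property is *generic* in a vector space if it holds outside a proper real algebraic subset. We write $[n]=\{1,\dots,n\}$ and $z\wedge z'=\operatorname{Im}(\bar zz')$. Thus $z\wedge z'=0$ if and only if $z,z'$ are dependent over $\mathbb R$.

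We use two standard facts on semialgebraic sets [3, Sections 2.8 and 9.3]. Such a set has the same dimension as its Zariski closure. If all fibres of a semialgebraic surjection $I\to J$ have dimension at most $e$ (respectively, at least $e$), then $\dim I\le\dim J+e$ (respectively, $\dim I\ge\dim J+e$).

We also use Rado's theorem [14]. Let $E_1,\dots,E_r$ be subsets of a finite-dimensional vector space. If, for every $t$, any $t$ of them together span a space of dimension at least $t$, then there are linearly independent vectors $e_j\in E_j$, $j\in[r]$.

For $1\le l\le n$, let $I(\xi,l)=\{\xi,\dots,\xi+l-1\}$ denote an *arc* of $\mathbb Z_n$. Adding $\{0,1\}$ to a non-empty proper subset of $\mathbb Z_n$ enlarges it. Hence, for non-empty $S\subset\mathbb Z_n$,
$$\Big|\bigcup_{\xi\in S}I(\xi,l)\Big|\ge\min\{n,|S|+l-1\},\qquad \big|\{\xi:I(\xi,l)\cap S\ne\emptyset\}\big|\ge\min\{n,|S|+l-1\}.\tag{1}$$

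## 2 Null Pairs

We call $(u,v)$ a *null pair* of $A$ if $u,v\in\mathbb C^d$ are independent over $\mathbb R$ and $\gamma_j^Tu\wedge\gamma_j^Tv=0$ for all $j$. This means that every row has real rank at most one on the real plane spanned by $u,v$.

**Lemma 1.** *$A$ recovers all signals if and only if it has no null pair.*

**Proof:** Suppose a null pair spans the plane $\Pi$. On $\Pi$ we can write $\gamma_j^T=c_j\ell_j$, with $c_j\in\mathbb C$ and $\ell_j$ a nonzero real functional. Take a nonzero $x\in\Pi$ outside the kernels of all $\ell_j$. Every $y\in\Pi\setminus\mathbb Rx$ close to $x$ has the same phases as $x$, so $x\notin\mathbb W_A$.

Suppose there is no null pair. Then $A$ is injective, since a nonzero $x\in\ker A$ would give the null pair $(x,\mathrm ix)$. If $\operatorname{sign}(Ax)=\operatorname{sign}(Ay)$, then $x,y$ are dependent over $\mathbb R$, and one vanishes only if the other does. For $x\ne0$ we get $y=\lambda x$, and $Ax\neq0$ forces $\lambda>0$. $\square$

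**Theorem 1.** *If $A$ recovers all signals, then each column of $A$ has at least $2d-1$ nonzero entries. Hence $m(d,k)\ge d(2d-1)/k$.*

**Proof:** If column $p$ has at most $2d-2$ nonzero entries, the real linear equations $A_{jp}\wedge\gamma_j^Tv=0$ have a solution space of dimension at least two. A solution $v\notin\mathbb Re_p$ gives the null pair $(e_p,v)$. $\square$

**Remark 1.** By [2, Theorem 5], the absence of null pairs is also equivalent to $|Ax|$ determining every $x$ up to a unimodular factor. Lemma 1 adapts that theorem to phases known modulo $2\pi$, and Theorem 1 is the rank condition of [2, Theorem 4] at a coordinate vector. Consequently, Theorems 2 and 3 below hold for phase retrieval as well.

## 3 Signal Recovery with a Zero Pattern

A *pattern* on a finite set $X$ is a list $\mathcal B=(B_1,\dots,B_m)$ of subsets of $X$, called *blocks*. Repeated blocks are allowed and are counted with multiplicity. When $X=[d]$, we write $\mathbb C^{\mathcal B}$ for the space of matrices whose $j$th row vanishes outside $B_j$.

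A *type* on $X$ is a family $T=(F;C_1,\dots,C_c)$ of disjoint subsets of $X$, where the *classes* $C_t$ are non-empty. Its *parts* are the single points of $F$, each of weight 2, and the classes, each of weight 1. We use the notation
$$V=F\cup C_1\cup\dots\cup C_c,\qquad s=|V|,\qquad f=|F|,\qquad w=2f+c,$$
and denote the total weight of a set $W$ of parts by $w(W)$. The type is *proper* if $w\ge2$.

A block is *active* for $T$ if it meets $F$ or meets two different classes. Let $\operatorname{act}(T)$ be the number of active blocks. We call $\mathcal B$ *admissible* if
$$\operatorname{act}(T)\ge\beta(T):=2s+2f+c-4\qquad\text{for every proper type }T.\tag{2}$$
When $|X|\ge2$, the type $(\{p\};X\setminus\{p\})$ shows that each point of an admissible pattern lies in at least $2|X|-1$ blocks.

**Theorem 2.** *Let $\mathcal B$ be a pattern on $[d]$, $d\ge2$. If $\mathcal B$ is admissible, then a generic $A\in\mathbb C^{\mathcal B}$ recovers all signals. Otherwise $\mathbb W_A\ne\mathbb C^d$ for all $A$ in a non-empty Euclidean open subset of $\mathbb C^{\mathcal B}$.*

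Types arise from pairs in the following way. For $u,v\in\mathbb C^d$ and $p\in[d]$, define $L_p:\mathbb R^2\to\mathbb C$ by $L_p(\lambda,\mu)=\lambda u_p+\mu v_p$. Let $F$ be the set where $L_p$ has rank two, and group the indices of rank one into classes according to $\ker L_p$. This is the type of $(u,v)$. It is proper exactly when $u,v$ are independent over $\mathbb R$.

Let $\gamma$ be supported on a block $B$. If $B$ is inactive, then $\gamma^Tu\wedge\gamma^Tv=0$ automatically. If $B$ is active, this expression is a nonzero real polynomial in the real and imaginary parts of $\gamma$. To see this, take $\gamma=e_p$ when $p\in B\cap F$. When $p,q\in B$ lie in different classes, write $L_p=c_p\ell_p$ and $L_q=c_q\ell_q$ with independent real functionals $\ell_p,\ell_q$, and take $\gamma=e_p/c_p+\mathrm ie_q/c_q$.

### 3.1 Admissible Patterns

We apply the dimension count of [1, 6] to each type separately.

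**Proof of Theorem 2, first part:** Each point lies in at least $d$ blocks, so we can assign distinct blocks to the $d$ columns. Hence a generic $A\in\mathbb C^{\mathcal B}$ is injective. Put $D=\dim\mathbb C^{\mathcal B}$ and fix a proper type $T$. Let $\mathcal I$ be the semialgebraic set of triples $(A,u,v)$ such that $A\in\mathbb C^{\mathcal B}$ is injective and $(u,v)$ is a null pair of $A$ of type $T$.

A pair of type $T$ has four parameters for each point of $F$, one for the kernel of each class, and two for each point of a class. These add up to $\beta(T)+4$. For a fixed pair, each active block imposes a nontrivial equation on its own row. Thus
$$\dim\mathcal I\le\beta(T)+4+D-\operatorname{act}(T)\le D+4.$$

Let $(A,u,v)\in\mathcal I$, and let $\Pi$ be the real span of $u,v$. Since $A$ is injective and $z\wedge\mathrm iz=|z|^2$, the plane $\Pi$ is not a complex line. The planes $e^{\mathrm i\theta}\Pi$, $0\le\theta<\pi$, are therefore distinct. Every real basis of each of them is a null pair of type $T$. So the non-empty fibres of the projection $\mathcal I\to\mathbb C^{\mathcal B}$ have dimension at least 5, and its image has dimension at most $D-1$. There are finitely many types, and Lemma 1 completes the proof. $\square$

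### 3.2 Non-admissible Patterns

As in [13], we look for a null pair that survives perturbation by the implicit function theorem. The difficulty is that a zero pattern can force the linearized equations to be dependent. We show that this does not happen for a minimal type violating (2).

Throughout this subsection, $T$ is a proper type with $\operatorname{act}(T)<\beta(T)$ and with $\beta(T)$ as small as possible. Let $\mathcal R$ be the list of its active blocks, each replaced by its intersection with $V$. Then
$$|\mathcal R|\le2s+w-5.\tag{3}$$

**Lemma 2.**

*(a) Let $W$ be a set of parts, not containing all parts, with $w(W)\ge2$. Then at most $w(W)-2$ blocks of $\mathcal R$ lie in the union of $W$.*

*(b) If $w=2$, then $T$ consists of two classes. For $\emptyset\ne K\subsetneq C_t$, at most $2|K|-1$ blocks $B\in\mathcal R$ satisfy $B\cap C_t\subset K$.*

*(c) If $w\ge3$, then every block of $\mathcal R$ meets parts of total weight at least 3. Every non-empty $K\subsetneq V$ contains at most $2|K|-2$ blocks of $\mathcal R$.*

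**Proof:** Let a proper type $T'$ with $\beta(T')<\beta(T)$ be obtained from $T$ by merging parts into a class or deleting points. Blocks active for $T'$ are active for $T$, and $T'$ satisfies (2) by minimality. Hence at most $\beta(T)-\beta(T')-1$ blocks of $\mathcal R$ are inactive for $T'$.

For (a), merge $W$ into one class, which lowers $\beta$ by $w(W)-1$. For (b), a type consisting of a single point of $F$ has $\beta=0$ and cannot violate (2). So $T$ consists of two classes, and deleting $K$ lowers $\beta$ by $2|K|$.

The first claim of (c) follows from (a) with $w(W)=2$. If $K$ misses some part, the second claim follows from (a) applied to the parts meeting $K$, whose weight is at most $2|K|$. (If this weight is 1, then $K$ contains no active block.) Otherwise some class $C$ meets $K$ but is not contained in it. Delete $K\cap C$ and merge all parts other than $C$. Every block inside $K$ becomes inactive. Since $w-1\le2|K\setminus C|$, the value of $\beta$ drops by $2|K\cap C|+w-2\le2|K|-1$. $\square$

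Let $\mathcal Z$ be the $w$-dimensional space of vectors $\zeta\in\mathbb C^V$ that are real and constant on each class. Fix $z\in\mathcal Z$ with distinct values on distinct classes, and with $z_p=t_p+\mathrm i$ on $F$ for distinct real $t_p$. For $(u,\zeta)\in\mathbb C^V\times\mathcal Z$ near $(\mathbf 1,z)$, put $v_p=\zeta_pu_p$. Extended by zero, $(u,v)$ is a pair of type $T$.

For $B\in\mathcal R$, consider the rows $\gamma\in\mathbb C^B$ with
$$\sum_{p\in B}\gamma_p=1,\qquad\rho:=\sum_{p\in B}\gamma_pz_p\in\mathbb R.\tag{4}$$
By Lemma 2, $z$ is not constant on $B$, so every real $\rho$ occurs. For such a row, the function $\operatorname{Im}(\gamma^Tv/\gamma^Tu)$ vanishes at $(\mathbf1,z)$, and its differential there is
$$(\dot u,\dot\zeta)\longmapsto\operatorname{Im}\sum_{p\in B}\gamma_p\big(\dot\zeta_p+(z_p-\rho)\dot u_p\big).$$
Let $E_B$ be the set of these functionals. Below, a *quadratic* means a real polynomial of degree at most two. A quadratic is determined by its values on parts of total weight at least 3, because a value at a non-real point also gives the value at its conjugate.

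**Lemma 3.** *If all functionals in $E_B$ vanish at $(\dot u,\dot\zeta)$, then there are a quadratic $P_B(t)=r_2t^2+r_1t+r_0$ and $\sigma\in\mathbb C$ such that*
$$\dot\zeta_p=P_B(z_p),\qquad\dot u_p=\sigma-r_2z_p\qquad(p\in B).$$

**Proof:** Fix $\rho$. The sum $\sum\gamma_p(\dot\zeta_p+(z_p-\rho)\dot u_p)$ is complex linear in $\gamma$ and is real on the complex affine space (4), so it is constant there. Hence there is a unique complex affine function $H_\rho$ with
$$\dot\zeta_p+(z_p-\rho)\dot u_p=H_\rho(z_p)\qquad(p\in B),$$
and the constant is $H_\rho(\rho)\in\mathbb R$. With $H=H_0-H_1$ we get $\dot u_p=H(z_p)$ and $H_\rho=H_0-\rho H$. The polynomial $P_B(t)=H_0(t)-tH(t)$ is real on $\mathbb R$ and has the stated properties. $\square$

**Lemma 4.** *For every non-empty sublist $\mathcal R'$ of $\mathcal R$, the common kernel $\mathcal K$ of the sets $E_B$, $B\in\mathcal R'$, has codimension at least $|\mathcal R'|$.*

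**Proof:** All blocks in this proof belong to $\mathcal R'$. Two points are called adjacent if some block contains both.

First let $w=2$. By Lemma 3, on $\mathcal K$ the vector $\operatorname{Im}\dot u$ is constant on each block $B$, and $\operatorname{Re}\dot u$ is constant on $B\cap C_1$ and on $B\cap C_2$. If adjacency induces connected graphs on both classes, this gives codimension at least $2s-3$, which suffices by (3). Otherwise, suppose $C_1$ is disconnected, and let $K$ run over its components that meet a block. The real parts give $\sum(|K|-1)$ independent conditions. The imaginary parts give $\sum|K|$ more, because each point of $K$ is adjacent to a point of $C_2$. By Lemma 2(b), $|\mathcal R'|\le\sum(2|K|-1)$, as required.

Now let $w\ge3$, and let $\kappa$ be the number of components of $V$, including isolated points. Let $\mathcal M\subset\mathcal Z$ consist of the vectors that agree on each block $B$ with some quadratic $P_B$. By Lemma 3, $\mathcal K$ projects into $\mathcal M$. If $\dot\zeta=0$, then all $P_B$ vanish by Lemma 2(c), so $\dot u$ is constant on components. Therefore
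$$\operatorname{codim}\mathcal K\ge2s-2\kappa+\operatorname{codim}\mathcal M.$$
If $\kappa\ge2$, Lemma 2(c) gives $|\mathcal R'|\le2s-2\kappa$, and we are done. If $\kappa=1$, put $g=|\mathcal R'|-2s+2$. It remains to prove $\operatorname{codim}\mathcal M\ge g$. By (3) we may assume $1\le g\le w-3$. We may also assume $\dim\mathcal M>3$, since otherwise the claim holds.

*Case 1: $F\ne\emptyset$.* Let $p\in F$, and let $n_p$ be the number of other points of $F$ adjacent to $p$. By Lemma 2(a), at most $w-4$ blocks avoid $p$. Since $2s\ge w+c$, at least $g+c+2$ blocks contain $p$.

Link two of these blocks if they meet a common part other than $p$. Each connected group of blocks meets a set of parts $\{p\}\cup U$, and the sets $U$ are disjoint. For a vector in $\mathcal M$, the blocks of one group have the same quadratic. As $\dim\mathcal M>3$, no group meets all parts. Lemma 2(a) then bounds the size of each group by $w(U)$. Summing gives $g+c+2\le2n_p+c$, so $2n_p\ge g+2$ for every $p\in F$.

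Choose distinct adjacent points $p,q\in F$. After subtracting a quadratic, any $\dot\zeta\in\mathcal M$ satisfies $\dot\zeta_p=\dot\zeta_q=0$. Put $Q_p(t)=(t-t_p)^2+1$. For a neighbour $l\in F\setminus\{p,q\}$ of $p$, we then have $\dot\zeta_l\in\mathbb RQ_p(z_l)$, and likewise for the neighbours of $q$. At a common neighbour the two lines are different, because $Q_p,Q_q,Q_l$ are linearly independent. Hence
$$\dim\mathcal M\le3+(w-4)-(n_p-1)-(n_q-1)\le w-g-1.$$

*Case 2: $F=\emptyset$.* Here $c=w\ge4$ and $|\mathcal R'|\ge2c-2+g$. By Lemma 2(a), each class is avoided by at most $c-3$ blocks.

Call a set of classes *rigid* if every vector in $\mathcal M$ agrees with a quadratic on it. The classes met by a block form a rigid set, and two rigid sets sharing three classes have a rigid union. Let $W$ be a rigid set of maximal size $n$. Then $3\le n<c$ and $\operatorname{codim}\mathcal M\ge n-3$.

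If $n=3$, every block avoids $c-3$ classes, and double counting gives $|\mathcal R'|\le c$, a contradiction. So $n\ge4$. By maximality, a block not lying in the union of $W$ meets at most two classes of $W$, and therefore avoids at least half of them. Double counting shows that there are at most $2(c-3)$ such blocks. At least $g+4$ blocks thus lie in the union of $W$. Lemma 2(a) gives $g+4\le n-2$, so $\operatorname{codim}\mathcal M\ge g$. $\square$

**Proof of Theorem 2, second part:** By Lemma 4 and Rado's theorem, we can choose one row satisfying (4) for each $B\in\mathcal R$ so that the resulting differentials are independent. Complete these rows by zeros to a matrix $A_0\in\mathbb C^{\mathcal B}$. By the implicit function theorem, for every $A\in\mathbb C^{\mathcal B}$ near $A_0$ there is $(u,\zeta)$ near $(\mathbf1,z)$ with $\operatorname{Im}(\gamma_j^Tv/\gamma_j^Tu)=0$ for all active rows. Inactive rows impose no condition. So $(u,v)$ is a null pair of $A$, and Lemma 1 applies. $\square$

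**Remark 2.** If all blocks equal $[d]$, then (2) reads $m\ge4d-4$, and Theorem 2 gives the generic sufficiency in [6] together with its sharpness in [13]. A non-admissible pattern may still contain particular matrices that recover all signals, as the $11\times4$ matrix of [15] shows.

## 4 Signal Recovery with Sparse Rows

We now show that the bound of Theorem 1 is attained.

**Theorem 3.** *Let $d\ge2$ and $k\ge2$ be integers.*

*(a) If $k\le d/2$, then $m(d,k)=\lceil d(2d-1)/k\rceil$.*

*(b) If $k>d/2$, then all signals are recovered by some matrix with $4d-4$ rows, at most $k$ nonzero entries in each row, and exactly $2d-1$ in each column.*

*Consequently, for $m\ge4d-4$, an $m\times d$ matrix with at most $k$ nonzero entries per row that recovers all signals exists if and only if $mk\ge d(2d-1)$.*

By Theorem 2 it is enough to construct admissible patterns. We assemble them from smaller patterns that satisfy a weaker condition.

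For a proper type, put $\beta_0(T)=2s-2$ if $(f,c)=(0,2)$, and $\beta_0(T)=2s-1$ otherwise. A pattern is *weakly admissible* if $\operatorname{act}(T)\ge\beta_0(T)$ for all proper $T$. For example, $2|X|-1$ copies of the block $X$ form a weakly admissible pattern, which we call the *full pattern* on $X$. An admissible pattern on at least two points is also weakly admissible. Indeed, $\beta\ge\beta_0$ unless $s=1$, and every point lies in a block.

Let $\mathcal B(S,S')$ be the number of blocks of $\mathcal B$ meeting both $S$ and $S'$. A *connector* between disjoint non-empty sets $X,Y$ is a pattern $\mathcal G$ on $X\cup Y$ such that
$$\mathcal G(S,S')\ge2(|S|+|S'|)-2\qquad\text{for all non-empty }S\subset X,\ S'\subset Y.\tag{5}$$

**Lemma 5.** *Let $\mathcal B_X,\mathcal B_Y$ be weakly admissible patterns on $X,Y$, and let $\mathcal G$ be a connector. For both choices $(Z,Z')=(X,Y)$ and $(Y,X)$, assume that either $\mathcal B_Z$ is admissible, or*
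$$|Z|\le2|Z'|+1\quad\text{and}\quad|\mathcal G|<8|Z'|.\tag{6}$$
*Then the three lists together form an admissible pattern on $X\cup Y$.*

**Proof:** Let $T$ be proper, and suppose first that $V\subset Z$. We may assume that (6) holds and $(f,c)\neq(0,2)$. Then $\mathcal B_Z$ supplies $2s-1$ active blocks, and we need $2f+c-3$ from $\mathcal G$. If $f\ge1$, then
$$\mathcal G(F,Z')\ge2f+2|Z'|-2\ge2f+c-3.$$
If $f=0$, we may assume $c\ge4$. Choose one point from each class. By (5), each lies in at least $2|Z'|$ blocks of $\mathcal G$. If $N$ blocks of $\mathcal G$ contain two or more of these points, then $2c|Z'|\le|\mathcal G|+(c-1)N$. By (6),
$$(c-1)N>2|Z'|(c-4)\ge(c-1)(c-4),$$
so $N\ge c-3$.

Suppose next that $V$ meets both $X$ and $Y$. Restrict $T$ to each side, discarding empty classes. Each restriction is either proper or a single class.

If neither is proper, then $T$ consists of two classes, and (5) is the required inequality.

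If exactly one is proper, say that on $X$, we may assume $V\cap Y\subset C_1$. Let $S$ consist of $F$ and one point from each of $C_2,\dots,C_c$. Blocks meeting both $S$ and $V\cap Y$ are active. With $s_X=|V\cap X|$ and $s_Y=|V\cap Y|$, we obtain
$$\operatorname{act}(T)\ge(2s_X-2)+2(f+c-1+s_Y)-2=\beta(T)+c-2.$$
If $c=1$, then $f\ge1$, and $\mathcal B_X$ supplies one more block.

If both are proper, there are two different parts, one meeting $X$ and one meeting $Y$. So we can choose one point from each part in such a way that both sides receive a point. Applying (5) to these $f+c$ points gives
$$\operatorname{act}(T)\ge(2s-4)+2(f+c)-2=\beta(T)+c-2.$$
If $c\le1$, then $F$ meets both sides, and each of $\mathcal B_X,\mathcal B_Y$ supplies one more block. Thus (2) holds in every case. $\square$

**Lemma 6.** *If $2\le k\le n<2k$, there is a weakly admissible pattern on $n$ points with $\lceil n(2n-1)/k\rceil$ blocks of size $k$.*

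**Proof:** Write $2n-1=qk+r$ with $0\le r<k$. On $\mathbb Z_n$, take $q$ copies of $I(\xi,k)$ for each $\xi$, together with $I(jk,k)$ for $0\le j<\lceil rn/k\rceil$. The number of blocks is as stated, and every point lies in at least $2n-1$ of them. This settles the types with $f\ge1$.

For $f=0$, let $S=C_1$ and $S'=V\setminus C_1$. If one of them has more than $n-k$ points, it meets every block, so at least $2n-1$ blocks meet both. Otherwise $n>k$, so $q\ge2$, and (1) gives
$$\operatorname{act}(T)\ge q(s+2k-2-n)\ge2s-2.$$
This suffices when $c=2$. When $n\le2k-2$, the bound is at least $2s$. In the remaining case $c\ge3$ and $n=2k-1$. Then $3\le s\le2(k-1)$, so $k\ge3$ and $q\ge3$. The bound is now at least $3(s-1)\ge2s$. $\square$

**Lemma 7.**

*(a) If $|Y|=k\ge2$ and $|X|=n\ge k-1$, there is a connector with $4n$ blocks of size $k$.*

*(b) If $|X|=|Y|=n$, there is a connector with $4n-2$ blocks of size at most $n+1$.*

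*In both, each point of $X$ lies in $2|Y|$ blocks and each point of $Y$ in $2|X|$ blocks.*

**Proof:** (a) Identify $X$ with $\mathbb Z_n$ and $Y$ with $\mathbb Z_k$. Put $h=\lfloor k/2\rfloor$, $h'=k-h$, and $J_\eta=I(\eta,h')\subset Y$. For integers $0\le\xi<n$ and $\eta\in\{\xi,\xi+1\}$, take the two blocks
$$I(\xi,h)\cup J_\eta,\qquad I(\xi,h')\cup(Y\setminus J_\eta),$$
where the arcs starting at $\xi$ lie in $X$. The block sizes and incidence counts are as stated.

To verify (5), write $a=|S|$ and $b=|S'|$. By (1), the arcs $I(\xi,h)$ and $I(\xi,h')$ meet $S$ for at least
$$\nu=\min\{n,a+h-1\}\quad\text{and}\quad\nu'=\min\{n,a+h'-1\}$$
values of $\xi$, respectively.

Let $b\le h$. Whenever $I(\xi,h)$ meets $S$, at least one of the two blocks meets both $S$ and $S'$. This gives $2\nu$ blocks, which suffices if $\nu=a+h-1$. Otherwise every $\xi$ qualifies. By (1), $S'$ meets both $J_\eta$ and its complement for at least $2b-2$ residues $\eta$. All residues occur because $n\ge k-1$. Hence $\mathcal G(S,S')\ge2n+2b-2\ge2a+2b-2$.

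Let $b>h'$. Then $S'$ meets every $J_\eta$ and its complement, so $\mathcal G(S,S')\ge2(\nu+\nu')$. If $\nu'=n$, then $\nu+\nu'\ge a+k-1$. Otherwise $\nu+\nu'=2a+k-2\ge a+k-1$. Since $b\le k$, (5) follows.

Finally, let $k$ be odd and $b=h'=h+1$. Then $S'$ meets every $J_\eta$. It also meets the complement unless $S'=J_\eta$, which holds for at most one of the two values of $\eta$ attached to $\xi$. So $\mathcal G(S,S')\ge2\nu+\nu'$, and we need $2a+2h$. If $\nu=a+h-1$, this follows from $\nu'\ge2$. Otherwise $2\nu+\nu'=3n\ge2a+2h$.

(b) Label $X$ by $0,\dots,n-1$ and $Y$ by $n,\dots,2n-1$. For $t\in\mathbb Z_{2n-1}$, take two copies of
$$G_t=\{p:\ t\in I(pn,n)\}.$$
The arcs $I(pn,n)$ run consecutively through the integers $0,\dots,2n^2-1$. Thus $|G_t|\le\lceil2n^2/(2n-1)\rceil=n+1$, and each point lies in $2n$ blocks. Since $n$ and $2n-1$ are coprime, the arcs belonging to $X$ have distinct starting points, and so do those belonging to $Y$. By (1), $G_t$ meets $S$ for at least $|S|+n-1$ values of $t$, and meets $S'$ for at least $|S'|+n-1$ values. It therefore meets both for at least $|S|+|S'|-1$ values. $\square$

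**Proof of Theorem 3:** (a) Write $d=n_0+rk$ with $k\le n_0<2k$ and $r\ge1$, and start with the pattern of Lemma 6 on $n_0$ points. Given the current pattern on a set $X$ of $n$ points, add a set $Y$ of $k$ new points, the full pattern on $Y$, and the connector of Lemma 7(a).

Condition (6) always holds for $Z=Y$. For $Z=X$ it holds at the first step, since $n_0<2k$. At later steps the pattern on $X$ is already admissible. By Lemma 5, every step produces an admissible pattern. Its blocks have size $k$, and their number is
$$\Big\lceil\frac{n(2n-1)}k\Big\rceil+(2k-1)+4n=\Big\lceil\frac{(n+k)(2n+2k-1)}k\Big\rceil.$$
After $r$ steps, Theorem 2 gives the upper bound. Theorem 1 gives the matching lower bound.

(b) Split $[d]$ into sets $X,Y$ of sizes $\lfloor d/2\rfloor,\lceil d/2\rceil$, and take the full pattern on each. Join them by Lemma 7(a), with block size $\lceil d/2\rceil$, if $d$ is odd, and by Lemma 7(b) if $d$ is even. The connector has $2d-2$ blocks, and (6) holds on both sides. We obtain an admissible pattern with $4d-4$ blocks of size at most $\lfloor d/2\rfloor+1\le k$, in which every point lies in exactly $2d-1$ blocks. A generic matrix with this pattern has the required properties.

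The last assertion follows from Theorem 1 and the fact that adding rows preserves recovery. $\square$

**Remark 3.** For $d\ge4$, Theorem 3 gives $m(d,2)=d^2-\lfloor d/2\rfloor$, which improves the construction with $d^2$ rows in [5]. For $k>d/2$, Remark 1 and the lower bound of [10] give
$$4d-3-2\alpha(d-1)\le m(d,k)\le4d-4,$$
where $\alpha$ is the number of ones in the binary expansion. When $d-1$ is a power of two, at least $4d-4$ rows are necessary [6]. In these dimensions $m(d,k)=\max\{4d-4,\lceil d(2d-1)/k\rceil\}$ for every $k\ge2$.

## 5 Affine Linear Measurement Phase

Here the data are $\operatorname{sign}(Ax+b)$, the signal must be recovered exactly, and no sparsity is imposed. Up to $\tau$ arbitrarily corrupted phases can be corrected if and only if the data of any two distinct signals differ in at least $2\tau+1$ entries. Let $m'(d,\tau)$ be the least number of rows of a matrix $[A\ b]$ with this property.

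**Theorem 4.** *For all integers $d\ge1$ and $\tau\ge0$, $m'(d,\tau)=3d+2\tau$.*

**Proof:** For the lower bound, it suffices to show that any system of at most $3d-1$ rows gives the same data on two distinct signals. This is clear if $\operatorname{rank}A<d$. Otherwise choose $x$ such that $d$ entries of $Ax+b$ vanish. At most $2d-1$ of the real equations $(Ax+b)_j\wedge(Au)_j=0$ are nontrivial, so they have a solution $u\ne0$. As $t$ varies over $\mathbb R$, each entry of $A(x+tu)+b$ stays on a real line through the origin. Its phase is therefore constant for small $t>0$.

For the upper bound, take distinct real numbers $t_1,\dots,t_{3d+2\tau}$ and set
$$\gamma_j^T=(1,t_j,\dots,t_j^{d-1}),\qquad b_j=t_j^d+\mathrm it_j^{2d}.$$
Given $x,y\in\mathbb C^d$, define real polynomials by
$$P_1+\mathrm iP_2=\sum_{l=1}^dx_lt^{l-1}+t^d+\mathrm it^{2d},\qquad U_1+\mathrm iU_2=\sum_{l=1}^d(y_l-x_l)t^{l-1}.$$
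Then $\deg P_1=d$ and $\deg P_2=2d$. If the $j$th phases of $x$ and $y$ agree, then $t_j$ is a root of $P_1U_2-P_2U_1$, which has degree at most $3d-1$. So if the data differ in at most $2\tau$ entries, then $P_1U_2=P_2U_1$. The left side has degree less than $2d$, which forces $U_1=0$ and then $U_2=0$. Hence $x=y$. $\square$

**Remark 4.** The lower bound adapts the argument by which Gao et al. [8] showed that affine phase retrieval needs $3d$ magnitudes. For $\tau=0$ the upper bound is in [5]. The construction above has the further property that any $3d$ of its rows recover all signals.

## 6 Conclusion

For $d\ge2$, we have characterized the zero patterns whose generic matrices recover all signals from phase-only measurements. This yields the exact measurement number $\lceil d(2d-1)/k\rceil$ for rows with at most $k$ nonzero entries when $2\le k\le d/2$. It also shows that the least possible total number of nonzero entries is $d(2d-1)$, and that this total can be attained with $4d-4$ rows. For unconstrained affine measurements with $\tau$ corruptions, the exact number is $3d+2\tau$.

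We leave open the exact value of $m(d,k)$ for general $d$ when $k>d/2$. By Theorem 2, no zero pattern with fewer than $4d-4$ rows works generically, so going below that number requires a special choice of the nonzero entries.
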